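\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HMF}{\widehat H_{MF}}
\newcommand{\HT}{\widehat H_{TMF}}

\title{The Optimal Sample Complexity of\\ Multifidelity Active Subspace Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constants, how many high-fidelity and low-fidelity gradient evaluations are needed to estimate the active subspace matrix under the assumptions of Lam, Zahm, Marzouk, and Willcox. Let $\delta$ be the intrinsic dimension of the matrix, $\theta$ the relative error of the low-fidelity gradient, and $\beta$ the relative magnitude of the high-fidelity gradient. We construct an unbiased estimator that reaches relative error $\varepsilon$ in operator norm, with probability $1-\eta$, from
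\[
O\Big(\frac{\delta}{\varepsilon^{2}}\Big[\min\{1,\theta^2\delta\}+\theta^2\log\frac{2+\theta^2\delta}{\eta}\Big]\Big)
\quad\text{and}\quad
O\Big(\frac{\beta^2\delta}{\varepsilon^{2}}\log\frac{2\delta}{\eta}\Big)
\]
high-fidelity and low-fidelity gradients, respectively. The earlier bounds on both numbers are quadratic in $\delta$ and grow with the ambient dimension. For $\theta\le1$ and small tolerances we prove matching lower bounds, which hold for all adaptive algorithms.
\end{abstract}

\section{Introduction}\label{sec:intro}

The output of a simulation with many inputs is often governed by a few linear combinations of them. The \emph{active subspace} method \cite{CDW} finds such combinations from the leading eigenvectors of the second moment matrix of the gradient. Most of its cost lies in the gradient evaluations used to estimate that matrix. When a cheaper model of the same output is available, part of this work can be transferred to it. This paper determines how large that part can be.

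With a single model, the Monte Carlo error was analyzed in \cite{CG,HIS,LZMW}. The number of evaluations that suffices is proportional to the \emph{intrinsic dimension} of the matrix, multiplied by a logarithm and by the squared relative magnitude of the gradient. Lam, Zahm, Marzouk, and Willcox \cite{LZMW} introduced a control variate estimator for two models. Their main result shows that few high-fidelity gradients suffice when the low-fidelity gradient is very accurate. However, both of their sample sizes are quadratic in the intrinsic dimension, so the guarantee for a moderately accurate surrogate is worse than the guarantee without one. Later work has developed positive definite multifidelity covariance estimators \cite{MAPM1,MAPM2}, matrix-valued control variates for mean squared error \cite{DTT}, and a multilevel method that approximates the function with one subspace per level \cite{NRT}. These works use other error criteria. To our knowledge, the optimal sample sizes under the assumptions of \cite{LZMW} were not known.

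A separate literature studies how to choose a few terms from a sum of rank-one matrices. The barrier method of Batson, Spielman, and Srivastava \cite{BSS} removes the logarithm incurred by independent sampling, and it extends to the intrinsic dimension \cite{CNW}. Sparsification by rounds of partial coloring was developed in \cite{RR,LWZ}, and unbiased halving with spectral control appears in \cite{AS}. These methods read all the vectors in the sum, whereas our vectors are the expensive unknowns. Closer to our situation are active regression, where Chen and Price \cite{CP} use a randomized barrier to choose which labels to observe, and pivotal sampling in surveys \cite{DT}.

In this paper, we use the low-fidelity model both as a control variate and to choose where the high-fidelity model is evaluated. We first remove from the control variate the leading directions that model error alone could explain. We then thin the sample by fair coin tosses between pairs of points, in the manner of pivotal sampling, with the pairs selected by a barrier potential. The resulting number of high-fidelity evaluations depends neither on the ambient dimension nor on the magnitude of the gradient. Over a wide range of surrogate accuracies it is linear in the intrinsic dimension, with no logarithm. We prove that both sample sizes are optimal up to constants, and that the estimator of \cite{LZMW} cannot attain them.

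Section~\ref{sec:as} fixes the setting and recalls the earlier bounds. Section~\ref{sec:mf} defines the estimator, and Section~\ref{sec:analysis} states the upper and lower bounds. Section~\ref{sec:example} compares the two multifidelity estimators on an analytical problem, and Section~\ref{sec:conclusions} concludes. The main proofs are in Appendix~\ref{sec:proofs}.

\section{Active subspace}\label{sec:as}

Let $X$ have density $\rho$ on $\mathcal X\subset\R^d$. Let $f,g:\mathcal X\to\R$ be differentiable with square integrable gradients. They are the high-fidelity and low-fidelity functions. The active subspace (AS) matrix, assumed nonzero, and its intrinsic dimension are
\[
H=\E[\nabla f(X)\nabla f(X)^T],\qquad \delta_H=\frac{\trace(H)}{\|H\|}\in[1,d].
\]
Here $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We work under the two assumptions of \cite{LZMW}: for some $\beta,\theta>0$, almost surely,
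\begin{align}
\|\nabla f(X)\|^2&\le\beta^2\trace(H),\label{eq:beta}\\
\|\nabla f(X)-\nabla g(X)\|^2&\le\theta^2\trace(H).\label{eq:theta}
\end{align}
Since $\trace(H)=\E\|\nabla f(X)\|^2$, necessarily $\beta\ge1$. We call an estimator $\widehat H$ \emph{$(\varepsilon,\eta)$-accurate} if
\[
\PP\{\|H-\widehat H\|\le\varepsilon\|H\|\}\ge1-\eta.
\]
The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to absolute constants.

Let $X_1,\dots,X_N$ be independent copies of $X$. The single-fidelity (SF) estimator is $H_N=\frac1N\sum_{i}\nabla f(X_i)\nabla f(X_i)^T$. Under \eqref{eq:beta}, Proposition~4.2 of \cite{LZMW} implies
\begin{align}
\PP\{\|H-H_N\|>t\|H\|\}&\le8\delta_H\exp\Big(-\frac{Nt^2}{4\beta^2\delta_H}\Big),\label{eq:SFprob}\\
\E\|H-H_N\|&\le t\|H\|\quad\text{if } N\ge C_{SF}\,t^{-2}\beta^2\delta_H\log(2\delta_H),\label{eq:SFmean}
\end{align}
for $0<t\le1$, where $C_{SF}$ is an absolute constant. With $N=m_1+m_2$, the multifidelity (MF) estimator of \cite{LZMW} is
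\[
\HMF=\frac1{m_1}\sum_{i\le m_1}\big(\nabla f(X_i)\nabla f(X_i)^T-\nabla g(X_i)\nabla g(X_i)^T\big)+\frac1{m_2}\sum_{i>m_1}\nabla g(X_i)\nabla g(X_i)^T.
\]
The main result of that paper, Proposition~4.1, states that $\HMF$ is $(\varepsilon,\eta)$-accurate for $\varepsilon\le1$ if
\begin{equation}\label{eq:old}
\begin{aligned}
m_1&\ge\varepsilon^{-2}\delta_H\theta\log(2d/\eta)\big(4\delta_H\theta(2+\theta)^2+\tfrac43\varepsilon(2\beta+\theta)\big),\\
m_2&\ge m_1\max\Big\{\frac{(\theta+\beta)^2(1+\theta)^2}{\theta^2(2+\theta)^2},\frac{(\theta+\beta)^2}{\theta(2\beta+\theta)}\Big\}.
\end{aligned}
\end{equation}
It also gives a similar guarantee in expectation.

\section{Multifidelity dimension reduction by thinning}\label{sec:mf}

This section constructs the new estimator (Section~\ref{sub:estimator}) and recalls how its error enters the approximation of $f$ (Section~\ref{sub:function}).

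\subsection{Thinned multifidelity estimator}\label{sub:estimator}

We keep the budgets of $\HMF$: at most $m_1$ evaluations of $\nabla f$ and $N=m_1+m_2$ evaluations of $\nabla g$. We assume $m_1\ge10$ and $m_2\ge0$, and set
\[
a_i=\frac{\nabla f(X_i)}{\sqrt N},\qquad b_i=\frac{\nabla g(X_i)}{\sqrt N},\qquad G_N=\sum_{i=1}^Nb_ib_i^T.
\]
All the $b_i$ are computed, but only a few of the $a_i$ will be.

The first step is a deflation. A model error concentrated in one direction can give $G_N$ an eigenvalue of size $\theta^2\delta_H\|H\|$, and the control variate then adds variance in that direction. Let $\lambda_1(G_N)\ge\dots\ge\lambda_d(G_N)$ be the eigenvalues of $G_N$, and let $j_*$ be the largest $j\in\{0,\dots,d\}$ such that
\begin{equation}\label{eq:deflate}
\lambda_1(G_N)+\dots+\lambda_j(G_N)\le16\,\theta^2\trace(G_N).
\end{equation}
Let $P$ be the orthogonal projector onto the first $j_*$ eigenvectors, and define
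\[
c_i=(I-P)b_i,\qquad\Gamma=\sum_{i=1}^Nc_ic_i^T.
\]

The second step selects the points. With the convention $0/0=0$, define
\begin{equation}\label{eq:scores}
q_i=\frac1N+\frac{\|Pb_i\|^2}{\sum_j\|Pb_j\|^2}+\frac{\|c_i\|^2}{\trace(\Gamma)},\qquad
\Lambda=\|\Gamma\|+\frac{\trace(\Gamma)}{m_1},\qquad
v_i=\begin{pmatrix}\sqrt{q_i}\\ c_i/\sqrt\Lambda\end{pmatrix}.
\end{equation}
For weights $w\in[0,\infty)^N$, let $A(w)=\sum_iw_iv_iv_i^T$. Algorithm~\ref{alg:thin} repeatedly picks two points, discards one at random, and doubles the weight of the other. It picks points that have nearly the same small effect on the top of the spectrum of $A(w)$. Ties are broken by a fixed rule. Property~\ref{prop:barrier} shows that a suitable pair always exists.

\begin{algorithm}[ht]
\caption{Pairwise thinning}\label{alg:thin}
\begin{algorithmic}
\STATE \textbf{Input:} $m_1$ and $(q_i,v_i)_{i\le N}$
\STATE $w\gets(1,\dots,1)$
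\WHILE{$n:=\#\{i:w_i>0\}$ exceeds $m_1$}
\STATE Start a new \emph{round}: $k\gets\sqrt{nm_1}/10$ and $L\gets\{i:\ 0<w_iq_i\le\frac4n\sum_jw_jq_j\}$
\FOR{$\lceil n/8\rceil$ steps}
\STATE Find $u>\|A(w)\|$ such that $\trace\big(A(w)(uI-A(w))^{-1}\big)=k$
\STATE $s_i\gets w_i\,v_i^T(uI-A(w))^{-1}v_i$ for all $i$
\STATE Call $i\in L$ \emph{eligible} if $s_i\le4k/n$ and $i$ has not been picked in this round
\STATE Pick eligible $i\ne j$ minimizing $|s_i-s_j|$
\STATE Replace $(w_i,w_j)$ by $(2w_i,0)$ or by $(0,2w_j)$, according to a fair coin
\ENDFOR
\ENDWHILE
\STATE \textbf{Output:} $w$
\end{algorithmic}
\end{algorithm}

\begin{definition}[Thinned multifidelity estimator]\label{def:TMF}
With $w$ the output of Algorithm~\ref{alg:thin}, the TMF estimator of $H$ is
\[
\HT=\Gamma+\sum_{i:\,w_i>0}w_i\,(a_ia_i^T-c_ic_i^T).
\]
\end{definition}

At most $m_1$ weights are nonzero. They are found without evaluating $f$, so the high-fidelity runs form a single batch. The selection takes fewer than $N$ steps, each requiring one eigendecomposition and the root of a monotone scalar function. Every toss preserves the weights in expectation. Hence $\E[w_i\mid X_1,\dots,X_N]=1$, and $\HT$ is unbiased. The construction takes $\theta$ as an input. Unbiasedness holds for any value, while the error bound requires a value satisfying \eqref{eq:theta}.

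\begin{remark}[Positive semi-definiteness]
The matrix $\HT$ may have negative eigenvalues. By Weyl's inequality their magnitude is at most $\|H-\HT\|$, so setting them to zero at most doubles the error.
\end{remark}

\subsection{Consequence for function approximation}\label{sub:function}

Let the columns of $\widehat U_r$ be $r$ leading orthonormal eigenvectors of $\HT$. For standard Gaussian $X$, the Poincar\'e-type bound of \cite{ZCPM} and Proposition~3.3 of \cite{LZMW}, which applies to every symmetric estimator, give
\[
\E\big[(f(X)-\E[f(X)\mid\widehat U_r^TX])^2\big]\le\sum_{j>r}\lambda_j(H)+2r\|H-\HT\|.
\]
The upper bounds below therefore also control the error of the ridge approximation.

\section{A sharp non-asymptotic analysis}\label{sec:analysis}

We now state the main results. Their proofs are in Appendices~\ref{sec:upperproof} and~\ref{sec:lowerproof}. The high-fidelity cost is governed by the function
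\[
\Psi(\delta,\theta,\eta)=\delta\Big[\min\{1,\theta^2\delta\}+\theta^2\log\frac{2+\theta^2\delta}{\eta}\Big].
\]

\begin{proposition}[Sufficient sample sizes]\label{prop:upper}
There is an absolute constant $C$ with the following property. Assume \eqref{eq:beta} and \eqref{eq:theta}, and let $0<\varepsilon\le1$, $0<\eta\le1$, and $m_1\ge10$. If
\begin{align}
m_1&\ge C\varepsilon^{-2}\,\Psi(\delta_H,\theta,\eta),\label{eq:m1}\\
m_1+m_2&\ge C\varepsilon^{-2}\beta^2\delta_H\log(2\delta_H/\eta),\label{eq:m2}
\end{align}
then $\HT$ is $(\varepsilon,\eta)$-accurate. If \eqref{eq:m1} and \eqref{eq:m2} hold with $\eta=1$, then
\[
\E\|H-\HT\|\le\varepsilon\|H\|.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{sec:upperproof}.\end{proof}

For the converse, let $\mathcal F(\delta,\theta,\beta)$ be the class of triples $(\rho,f,g)$ such that $\rho$ is uniform on a box of any dimension, $f$ and $g$ are infinitely differentiable, $\delta_H\le\delta$, and \eqref{eq:beta}--\eqref{eq:theta} hold. An \emph{algorithm with budget $(m_1,m_2)$} evaluates $(f,\nabla f)$ at no more than $m_1$ points and $(g,\nabla g)$ at no more than $m_1+m_2$ points, and returns a matrix. It knows $\rho$ and all the parameters. It may be randomized, and it may choose each point using all earlier answers.

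\begin{proposition}[Necessary sample sizes]\label{prop:lower}
Let $\delta\ge2$, $0<\theta\le1$, $\beta\ge3$, $0<\eta\le1/20$, and $0<\varepsilon\le1/100$. Suppose that an algorithm with budget $(m_1,m_2)$ is $(\varepsilon,\eta)$-accurate on every member of $\mathcal F(\delta,\theta,\beta)$. Then
\begin{equation}\label{eq:lowtotal}
m_1+m_2\gtrsim\varepsilon^{-2}\beta^2\delta\log(2\delta/\eta).
\end{equation}
If also $\varepsilon\le\theta\sqrt\delta/100$, then, however large $m_2$ is,
\begin{equation}\label{eq:lowHF}
m_1\gtrsim\varepsilon^{-2}\,\Psi(\delta,\theta,\eta).
\end{equation}
\end{proposition}
\begin{proof}See Appendix~\ref{sec:lowerproof}.\end{proof}

The right-hand sides of \eqref{eq:m1}--\eqref{eq:m2} increase with $\delta_H$. The two propositions thus identify the feasible budgets up to constants, jointly in $\delta,\theta,\beta,\varepsilon,\eta$. A restriction of the form $\varepsilon\lesssim\theta\sqrt\delta$ in \eqref{eq:lowHF} is unavoidable. Indeed, the Cauchy--Schwarz inequality gives
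\[
\|H-\E[\nabla g(X)\nabla g(X)^T]\|\le(2\theta\sqrt{\delta_H}+\theta^2\delta_H)\|H\|,
\]
so larger tolerances can be met without evaluating $f$.

Up to a constant, \eqref{eq:m1} never asks for more than \eqref{eq:old}, and it involves neither $d$ nor $\beta$. For the low-fidelity model, \eqref{eq:old} requires $m_2\ge4\varepsilon^{-2}\beta^2\delta_H^2\log(2d/\eta)$, so \eqref{eq:m2} saves a factor of at least order $\delta_H$. Table~\ref{tab:regimes} shows the three regimes of $\Psi$. In the middle regime the optimal cost does not depend on $\theta$. A surrogate with $\theta^2$ of order $1/\log\delta$ already removes the factor $\beta^2\log\delta$ from the single-fidelity bound. Refining it brings no further worst-case gain in order until $\theta^2$ falls below $1/\delta$.

\begin{table}[ht]
\centering
\caption{Order of $\varepsilon^2m_1$ for fixed $\eta$. The MF column omits an additional term $\varepsilon\theta\beta\delta\log(2d)$.}\label{tab:regimes}
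\smallskip
\begin{tabular}{lccc}
\toprule
Surrogate error & SF bound \cite{HIS,LZMW} & MF bound \cite{LZMW} & Optimal (TMF)\\
\midrule
$\theta^2\le1/\delta$ & $\beta^2\delta\log(2\delta)$ & $\theta^2\delta^2\log(2d)$ & $\theta^2\delta^2$\\
$1/\delta\le\theta^2\le1/\log(3\delta)$ & $\beta^2\delta\log(2\delta)$ & $\theta^2\delta^2\log(2d)$ & $\delta$\\
$1/\log(3\delta)\le\theta^2\le1$ & $\beta^2\delta\log(2\delta)$ & $\theta^2\delta^2\log(2d)$ & $\theta^2\delta\log(2\delta)$\\
\bottomrule
\end{tabular}
\end{table}

The proof of Proposition~\ref{prop:upper} has three parts. Deflation makes the control variate comparable to $H$ in operator norm. The choice of pairs preserves this bound for every outcome of the coins. Finally, the error made in a round is dominated by a Gaussian series of rank-one matrices, each the product of a control variate and a residual. We bound this series so that the logarithm multiplies only the size of the residual, which accounts for the factor $\theta^2$ in front of the logarithm in $\Psi$. Proposition~\ref{prop:lower} is proved by encoding biased coins in smooth functions.

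\section{An analytical problem}\label{sec:example}

The following variant of the quadratic example in \cite{LZMW} shows that no analysis of $\HMF$ can remove the factor $\delta_H^2$ from \eqref{eq:old}. Let $d=k+1$, let $X$ be uniform on $[-\sqrt3,\sqrt3]^d$, and set
\[
f(x)=\frac12\sum_{j=1}^kx_j^2,\qquad g(x)=f(x)+\theta\sqrt k\,x_d.
\]
Then $H=\diag(I_k,0)$ and $\delta_H=k$, and \eqref{eq:beta}--\eqref{eq:theta} hold with $\beta^2=3$.

For $j\le k$, the $(j,d)$ entry of $\HMF-H$ is $\theta\sqrt k$ times the difference of two independent sample means of the $j$th coordinate. Let $Y$ be the sum of the squares of these $k$ entries. Then
\[
\|H-\HMF\|^2\ge Y,\qquad\E Y=\theta^2k^2\Big(\frac1{m_1}+\frac1{m_2}\Big).
\]
Each entry is a linear combination of independent centered uniform variables, so its fourth moment is at most three times its squared variance. Hence $\E Y^2\le3(\E Y)^2$, and the Paley--Zygmund inequality gives $\PP\{Y\ge\E Y/4\}\ge3/16$. For $\eta<3/16$, the MF estimator can therefore be $(\varepsilon,\eta)$-accurate only if
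\[
m_1\ge\frac{\theta^2k^2}{4\varepsilon^2},
\]
whatever $m_2$ is. For instance, with $\theta^2=1/\log(3k)$ and $\eta$ fixed, it needs at least order $\varepsilon^{-2}k^2/\log(3k)$ high-fidelity gradients. The TMF estimator needs $O(\varepsilon^{-2}k)$.

\section{Conclusions}\label{sec:conclusions}

We have found the optimal numbers of high-fidelity and low-fidelity gradient evaluations for estimating the AS matrix under \eqref{eq:beta}--\eqref{eq:theta}. One unbiased estimator attains both. It chooses all its high-fidelity points in advance, so adapting to high-fidelity answers improves the worst case by at most a constant factor.

The results concern orders of magnitude. The constant produced by our proof of Proposition~\ref{prop:upper} is very large, and we make no claim about performance at small budgets. The lower bounds are worst case over input densities as well as functions, which matches the generality of \eqref{eq:old} and of Proposition~\ref{prop:upper}. Fewer evaluations may suffice for a particular density or under bounds on higher derivatives.

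\appendix
\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:upper}}\label{sec:upperproof}

We use Grothendieck's inequality. Its real constant is smaller than $2$ by \cite{Krivine}.

\begin{theorem}[Grothendieck's inequality]\label{th:groth}
For every real matrix $(D_{ij})$ and all vectors $\phi_i,\psi_j$ of norm at most one in a real Hilbert space,
\[
\Big|\sum_{i,j}D_{ij}\langle\phi_i,\psi_j\rangle\Big|\le2\max_{\omega_i,\omega'_j\in\{-1,1\}}\Big|\sum_{i,j}D_{ij}\omega_i\omega'_j\Big|.
\]
\end{theorem}

Our first property is a moment bound for Gaussian series with rank-one coefficients. It belongs with the refinements of the noncommutative Khintchine inequality in \cite{HT,BBvH,BKNPW}. The general bound of \cite{BBvH} would cost additional logarithms here, so we prove the form we need directly. The use of edge connectivity to bound sums indexed by graphs follows an idea of Mingo and Speicher \cite{MS}.

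\begin{property}\label{prop:gauss}
Let $x_1,\dots,x_n$ and $y_1,\dots,y_n$ be vectors, and let $\alpha,\gamma,\sigma_x,\sigma_y>0$ satisfy
\[
\|x_i\|^2\le\alpha,\quad\|y_i\|^2\le\gamma,\quad\Big\|\sum_ix_ix_i^T\Big\|\le\sigma_x,\quad\Big\|\sum_iy_iy_i^T\Big\|\le\sigma_y.
\]
Let $Z=\sum_i\zeta_ix_iy_i^T$, with $\zeta_i$ independent standard Gaussian variables. For every integer $p\ge1$,
\[
\E\|Z\|^{2p}\le\frac{2n\gamma}{\sigma_y}\,(\alpha\sigma_y+4p\gamma\sigma_x)^p.
\]
\end{property}

\begin{proof}
By rescaling, assume $\sigma_x=\sigma_y=1$. With $i_{2p+1}=i_1$,
\[
\|Z\|^{2p}\le\trace\big((Z^TZ)^p\big)=\sum_{i_1,\dots,i_{2p}}\zeta_{i_1}\cdots\zeta_{i_{2p}}\prod_{l=1}^p\langle x_{i_{2l-1}},x_{i_{2l}}\rangle\langle y_{i_{2l}},y_{i_{2l+1}}\rangle.
\]
By Wick's formula, the expectation of the right-hand side is $\sum_{\mathcal P}V(\mathcal P)$. Here $\mathcal P$ ranges over the pairings of $\{1,\dots,2p\}$, and $V(\mathcal P)$ is the sum of the product of inner products over all ways of giving one index in $\{1,\dots,n\}$ to each pair.

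\emph{The graph of a pairing.} Take the pairs as vertices. Draw a red edge for each $x$ inner product and a blue edge for each $y$ inner product. This multigraph is connected, and every vertex has red degree two and blue degree two, loops counting twice. The red edges form disjoint cycles covering the vertices. Let $k=k(\mathcal P)$ be their number. We show that
\begin{equation}\label{eq:pairing}
|V(\mathcal P)|\le n\,\alpha^k(2\gamma)^{p-k+1}.
\end{equation}

Contract each red cycle to a \emph{node}. This leaves a connected multigraph with $k$ nodes and $p$ blue edges. All its degrees are even, so every edge lies on a cycle. It can therefore be built from one node by successively adding \emph{ears}. An ear is a path of $h+1$ new edges, $h\ge0$, whose $h$ interior nodes are new and whose end nodes, possibly equal, are already present. To find the next ear, take a missing edge at a present node and follow a cycle through it until the first return to a present node. Each ear adds one more edge than it adds nodes, so there are $p-k+1$ ears.

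Let $\mathcal G_t$ consist of the $k_t$ red cycles and the blue edges present after $t$ ears. Give each vertex $s$ of $\mathcal G_t$ a weight function $\omega_s:\{1,\dots,n\}\to[-1,1]$. Let $V_t(\omega)$ be the sum, over the indices $(i_s)$, of $\prod_s\omega_s(i_s)$ times the inner products on the edges of $\mathcal G_t$. We prove by induction that, for all weight functions,
\begin{equation}\label{eq:induction}
|V_t(\omega)|\le n\,\alpha^{k_t}(2\gamma)^t.
\end{equation}
The last value of $t$, with unit weights, gives \eqref{eq:pairing}.

\emph{The induction.} Summing over the index of a vertex that meets no blue edge inserts the matrix $\sum_i\omega_s(i)x_ix_i^T$ into its red cycle. This matrix has norm at most one. Below, $W$ and $W'$ denote products of such matrices, possibly empty. For $t=0$ we have $|V_0(\omega)|=|\sum_i\omega_s(i)x_i^TWx_i|\le n\alpha$.

For $t\ge1$, each interior node of the last ear meets exactly two blue edges of $\mathcal G_t$. Summing over the indices of its red cycle produces a matrix $B$ that acts between these two edges. If they meet the cycle at the same vertex $s$, then
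\[
B=\sum_i\omega_s(i)(x_i^TWx_i)\,y_iy_i^T,
\]
and $\|B\|\le\alpha$. If they meet it at distinct vertices $s,s'$, then
\[
B=\sum_{i,j}\omega_s(i)\omega_{s'}(j)(x_i^TWx_j)(x_i^TW'x_j)\,y_iy_j^T.
\]
In this case, for unit vectors $\phi,\psi$,
\[
|\phi^TB\psi|^2\le\sum_{i,j}(\phi^Ty_i)^2(x_i^TWx_j)^2\cdot\sum_{i,j}(\psi^Ty_j)^2(x_i^TW'x_j)^2\le\alpha^2,
\]
because $\sum_j(x_i^TWx_j)^2\le\|W^Tx_i\|^2\le\alpha$, and likewise for the second factor. Again $\|B\|\le\alpha$.

Now let $s,s'$ be the vertices of $\mathcal G_{t-1}$, possibly equal, at which the ear is attached. The ear contributes the factor $y_{i_s}^TB_1\cdots B_hy_{i_{s'}}$. Thus
\[
V_t(\omega)=\sum_{i,j}D_{ij}\langle y_i,B_1\cdots B_hy_j\rangle,
\]
where $D_{ij}$ collects the terms of $V_{t-1}(\omega)$ with $i_s=i$ and $i_{s'}=j$. The two vectors have norms at most $\sqrt\gamma$ and $\alpha^h\sqrt\gamma$. Apply Theorem~\ref{th:groth} and absorb its signs into the weights at $s$ and $s'$. This gives $|V_t(\omega)|\le2\gamma\alpha^h\sup_{\omega'}|V_{t-1}(\omega')|$, which proves \eqref{eq:induction}.

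\emph{Summing over pairings.} We have $\sum_{\mathcal P}z^{k(\mathcal P)}=\prod_{j=0}^{p-1}(z+2j)$ by induction on $p$. Indeed, position $2p$ is paired either with $2p-1$, which closes a red cycle, or with one of $2p-2$ other positions, which merges two red edges into one. Taking $z=\alpha/(2\gamma)$ and using \eqref{eq:pairing} yields
\[
\E\|Z\|^{2p}\le2n\gamma\prod_{j=0}^{p-1}(\alpha+4j\gamma).\qedhere
\]
\end{proof}

We turn to Algorithm~\ref{alg:thin}. Let $w^\ell$ be the weights after $\ell$ rounds and $n_\ell$ the number of nonzero ones. The sequence $n_{\ell+1}=n_\ell-\lceil n_\ell/8\rceil$ is deterministic, and a round starts only if $n_\ell>m_1$. Summing over the rounds performed gives
\begin{equation}\label{eq:geometric}
\sum_\ell(m_1/n_\ell)^{1/2}\le\sum_\ell(m_1/n_\ell)^{1/4}\le\sum_{j\ge0}(7/8)^{j/4}\lesssim1.
\end{equation}

\begin{property}\label{prop:barrier}
Algorithm~\ref{alg:thin} is well defined. There is an absolute constant $C_0$ such that, for every $\ell$ and every outcome of the coins,
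\begin{equation}\label{eq:sure}
\sum_iw_i^\ell q_i\le C_0,\qquad\Big\|\sum_iw_i^\ell c_ic_i^T\Big\|\le C_0\Lambda.
\end{equation}
\end{property}

\begin{proof}
The diagonal blocks of $A(w)$ are $\sum_iw_iq_i$ and $\Lambda^{-1}\sum_iw_ic_ic_i^T$, so it suffices to bound $\|A(w^\ell)\|$. The norm of a positive semi-definite matrix is at most the sum of the norms of its diagonal blocks. Hence $\|A(w^0)\|\le3+1$. By \eqref{eq:scores}, $\|v_i\|^2\le(1+m_1)q_i$. For every nonzero $w\ge0$, it follows that
\begin{equation}\label{eq:effrank}
0<\trace(A(w))\le2m_1\|A(w)\|.
\end{equation}

Consider a round with parameters $n$ and $k$, and note that $1\le k\le n/10$. For $A=A(w)$, define
\[
F(A)=\inf_{u>\|A\|}\Big\{\log u-\frac1k\log\det(I-A/u)\Big\}.
\]
The derivative of the expression in braces is $u^{-1}[1-k^{-1}\trace(A(uI-A)^{-1})]$. The trace decreases strictly from $\infty$ to $0$. Thus the value $u$ in the algorithm exists, is unique, and attains the infimum. Moreover,
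\begin{equation}\label{eq:sandwich}
\log\|A\|\le F(A)\le\log\|A\|+2\sqrt{2m_1/k}.
\end{equation}
For the upper bound, take $u=(1+t)\|A\|$ and use $-\log(1-\lambda/u)\le\lambda/(t\|A\|)$ for each eigenvalue $\lambda$. By \eqref{eq:effrank}, $F(A)\le\log\|A\|+t+2m_1/(kt)$, and we minimize over $t$.

Fewer than $n/4$ of the $n$ initial indices lie outside $L$. Before any step, fewer than $n/4$ have been picked in the round. Since $\sum_is_i=k$, fewer than $n/4$ have $s_i>4k/n$. So more than $n/4>2$ indices are eligible, and the closest pair satisfies
\[
|s_i-s_j|\le\frac{4k/n}{n/4-1}\le\frac{32k}{n^2}.
\]
Name this pair so that $i$ is kept. The new matrix is $A'=A+w_iv_iv_i^T-w_jv_jv_j^T$. With $\tilde v_i=\sqrt{w_i}(uI-A)^{-1/2}v_i$,
\[
uI-A'=(uI-A)^{1/2}(I-\tilde v_i\tilde v_i^T+\tilde v_j\tilde v_j^T)(uI-A)^{1/2}.
\]
Since $\|\tilde v_i\|^2=s_i\le2/5$, we still have $u>\|A'\|$. Also
\[
\frac{\det(uI-A')}{\det(uI-A)}=(1-s_i)(1+s_j)+(\tilde v_i^T\tilde v_j)^2\ge1-s_is_j-|s_i-s_j|\ge1-\frac{48k^2}{n^2}.
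\]
Using $-\log(1-x)\le2x$ on $[0,1/2]$, we obtain $F(A')\le F(A)+96k/n^2$. A round has at most $n/4$ steps, so \eqref{eq:sandwich} gives
\[
\log\|A(w^{\ell+1})\|-\log\|A(w^\ell)\|\le2\sqrt{2m_1/k}+24k/n_\ell\le12(m_1/n_\ell)^{1/4}.
\]
Summing with \eqref{eq:geometric} completes the proof.
\end{proof}

Although the pairs depend on earlier tosses, a whole round can be compared with independent Gaussian variables.

\begin{property}\label{prop:compare}
Condition on the sample and on the first $\ell$ rounds, and let $L_\ell$ be the set $L$ of the next round. For any fixed matrices $B_i$ and any $p\ge1$,
\[
\E\Big\|\sum_i(w_i^{\ell+1}-w_i^\ell)B_i\Big\|^{2p}\le\pi^p\,\E\Big\|\sum_{i\in L_\ell}\zeta_iw_i^\ell B_i\Big\|^{2p},
\]
where the $\zeta_i$ are independent standard Gaussian variables.
\end{property}

\begin{proof}
Generate the coins as follows: when $\{i,j\}$ is picked, keep the index with the larger $\zeta$. Each possible history of the round is a list of disjoint ordered pairs $(i_t,j_t)$, with $i_t$ kept. The next pair is a function of the preceding outcomes. Hence, up to a null set, this history occurs exactly on the event $\bigcap_t\{\zeta_{i_t}>\zeta_{j_t}\}$. The pairs are disjoint, so every history has the correct probability $2^{-\lceil n_\ell/8\rceil}$.

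Given the history, $\zeta_i$ has mean $1/\sqrt\pi$ if $i$ was kept, $-1/\sqrt\pi$ if it was discarded, and $0$ if it was not picked. Therefore $w_i^{\ell+1}-w_i^\ell=\sqrt\pi\,w_i^\ell\,\E[\zeta_i\mid\text{history}]$ for $i\in L_\ell$. The other weights do not change, and Jensen's inequality gives the claim.
\end{proof}

Multiplying $f$ and $g$ by a common constant does not affect the weights. From now on we assume $\|H\|=1$ and write
\[
\delta=\delta_H=\trace(H),\qquad\kappa=\theta^2\delta,\qquad\nu=\min\{1,\kappa\},\qquad r_i=a_i-c_i.
\]
Then $\Psi(\delta,\theta,\eta)=\nu\delta+\kappa\log((2+\kappa)/\eta)$. Outside a null set, which we ignore, $\|a_i-b_i\|^2\le\kappa/N$. Recall that $H_N=\sum_ia_ia_i^T$, and define the event
\[
\mathcal E=\{\|H_N\|\le2\ \text{ and }\ |\trace(H_N)-\delta|\le\delta/4\}.
\]

\begin{property}\label{prop:deflate}
On $\mathcal E$,
\[
\|\Gamma\|\le8,\qquad\trace(\Gamma)\le2\delta,\qquad\Big\|\sum_ir_ir_i^T\Big\|\le18,\qquad\|c_i\|^2\le2\delta q_i,\qquad\|r_i\|^2\le64\kappa q_i.
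\]
\end{property}

\begin{proof}
For every orthogonal projector $Q$, the triangle inequality for the Frobenius norm gives
\begin{equation}\label{eq:frob}
\big|\sqrt{\trace(QG_N)}-\sqrt{\trace(QH_N)}\big|\le\sqrt\kappa.
\end{equation}
If $\theta\ge1/4$, then $P=I$, $\Gamma=0$, and $\trace(G_N)\le(\sqrt{5\delta/4}+\sqrt\kappa)^2\le32\kappa$. If $\theta<1/4$, then \eqref{eq:frob} gives $\delta/4\le\trace(G_N)\le2\delta$, and \eqref{eq:deflate} gives $\trace(PG_N)\le32\kappa$. In both cases $\trace(\Gamma)\le2\delta$ and $\sum_i\|Pb_i\|^2\le32\kappa$. Since $r_i=(a_i-b_i)+Pb_i$, the bounds on $\|c_i\|$ and $\|r_i\|$ follow from \eqref{eq:scores}.

To bound $\|\Gamma\|$, we may assume $j_*<d$, and hence $\theta<1/4$. Let $Q$ project onto the first $j_*+1$ eigenvectors of $G_N$. By maximality of $j_*$, we have $\trace(QG_N)>16\theta^2\trace(G_N)\ge4\kappa$. Then \eqref{eq:frob} yields
\[
(j_*+1)\lambda_{j_*+1}(G_N)\le\trace(QG_N)\le4\trace(QH_N)\le8(j_*+1).
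\]
Thus $\|\Gamma\|=\lambda_{j_*+1}(G_N)\le8$. Finally, $\|\sum_ir_ir_i^T\|\le(\|H_N\|^{1/2}+\|\Gamma\|^{1/2})^2\le18$.
\end{proof}

We can now bound the error due to thinning. For a random matrix or scalar $Y$, write $|Y|_{2p}=(\E[\|Y\|^{2p}\mid X_1,\dots,X_N])^{1/(2p)}$.

\begin{property}\label{prop:thinning}
Let $p\ge\log(2+\kappa)$ be an integer and assume $m_1\ge\nu\delta+\kappa p$. On $\mathcal E$,
\[
|\HT-H_N|_{2p}\lesssim\sqrt{\frac{\nu\delta+\kappa p}{m_1}}.
\]
\end{property}

\begin{proof}
By Definition~\ref{def:TMF},
\begin{equation}\label{eq:decomp}
\HT-H_N=\sum_i(w_i-1)(c_ir_i^T+r_ic_i^T+r_ir_i^T).
\end{equation}
Properties~\ref{prop:barrier} and~\ref{prop:deflate} give, for every $\ell$,
\begin{equation}\label{eq:sure2}
\Big\|\sum_iw_i^\ell c_ic_i^T\Big\|\le C_0\Big(8+\frac{2\delta}{m_1}\Big),\qquad\sum_iw_i^\ell\|r_i\|^2\le64C_0\kappa.
\end{equation}

Suppose first that $m_1<\delta$. Since $m_1\ge\nu\delta$, we have $\nu=\kappa<1$. By \eqref{eq:sure2} and Cauchy--Schwarz,
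\[
\Big\|\sum_iw_i^\ell c_ir_i^T\Big\|\lesssim\sqrt{\kappa\delta/m_1},\qquad\Big\|\sum_iw_i^\ell r_ir_i^T\Big\|\lesssim\kappa\le\sqrt{\kappa\delta/m_1}.
\]
Applying this to the initial and final weights in \eqref{eq:decomp} proves the claim.

Now suppose that $m_1\ge\delta$, and define
\[
Y_\ell=\nu+\Big\|\sum_iw_i^\ell r_ir_i^T\Big\|,\qquad S_\ell=\sum_i(w_i^{\ell+1}-w_i^\ell)c_ir_i^T,\qquad S'_\ell=\sum_i(w_i^{\ell+1}-w_i^\ell)r_ir_i^T.
\]
For $i\in L_\ell$, \eqref{eq:sure} gives $w_i^\ell q_i\le4C_0/n_\ell$. Condition on the first $\ell$ rounds and apply Properties~\ref{prop:compare} and~\ref{prop:gauss}, with $i\in L_\ell$ and
\[
y_i=\sqrt{w_i^\ell}\,r_i,\qquad\gamma=256C_0\kappa/n_\ell,\qquad\sigma_y=Y_\ell.
\]
For $S_\ell$, take $x_i=\sqrt{w_i^\ell}\,c_i$, $\alpha=8C_0\delta/n_\ell$, and $\sigma_x=10C_0$. For $S'_\ell$, take $x_i=y_i$, $\alpha=\gamma$, and $\sigma_x=\sigma_y$. The prefactor in Property~\ref{prop:gauss} is at most $512C_0\kappa/\nu\le512C_0(2+\kappa)$, so its $2p$th root is bounded by an absolute constant. Averaging over the first $\ell$ rounds and using Jensen's inequality, we obtain
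\begin{equation}\label{eq:round}
|S_\ell|_{2p}\lesssim\sqrt{\frac{\delta|Y_\ell|_{2p}+\kappa p}{n_\ell}},\qquad|S'_\ell|_{2p}\lesssim\sqrt{\frac{\kappa p\,|Y_\ell|_{2p}}{n_\ell}}.
\end{equation}

We claim that $|Y_\ell|_{2p}\lesssim\nu$ uniformly in $\ell$. For $\kappa\le1$ this follows from \eqref{eq:sure2}. For $\kappa>1$ we have $Y_\ell\ge\nu=1$, $Y_0\le19$, and $Y_{\ell+1}\le Y_\ell+\|S'_\ell\|$. Since $\kappa p\le m_1$, \eqref{eq:round} gives
\[
|Y_{\ell+1}|_{2p}\le\big(1+C_1\sqrt{m_1/n_\ell}\big)|Y_\ell|_{2p}
\]
with $C_1$ absolute. The product of these factors is bounded by \eqref{eq:geometric}, which proves the claim.

Both terms in \eqref{eq:round} are therefore $\lesssim\sqrt{(\nu\delta+\kappa p)/n_\ell}$. The right-hand side of \eqref{eq:decomp} is $\sum_\ell(S_\ell+S_\ell^T+S'_\ell)$, and \eqref{eq:geometric} completes the proof.
\end{proof}

It remains to account for the randomness of the sample. Inequality \eqref{eq:SFprob} and the scalar Chernoff bound for the variables $\|\nabla f(X_i)\|^2/(\beta^2\delta)\in[0,1]$ give
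\begin{equation}\label{eq:bad}
\PP(\mathcal E^c)\le8\delta e^{-N/(4\beta^2\delta)}+2e^{-N/(48\beta^2)}\le10\delta e^{-N/(48\beta^2\delta)}.
\end{equation}
Let $p=\lceil\log((2+\kappa)/\eta)\rceil$, so that $\nu\delta+\kappa p\lesssim\Psi(\delta,\theta,\eta)$. For $C$ large, \eqref{eq:m1} and Property~\ref{prop:thinning} give
\begin{equation}\label{eq:good}
|\HT-H_N|_{2p}\le\frac{\varepsilon}{2e}\qquad\text{on }\mathcal E.
\end{equation}
By Markov's inequality, the probability that $\mathcal E$ holds and $\|\HT-H_N\|>\varepsilon/2$ is at most $e^{-2p}\le\eta/2$. By \eqref{eq:m2}, \eqref{eq:SFprob}, and \eqref{eq:bad}, the events $\mathcal E^c$ and $\{\|H-H_N\|>\varepsilon/2\}$ each have probability at most $\eta/4$ for $C$ large. Hence $\HT$ is $(\varepsilon,\eta)$-accurate.

For the bound in expectation, take $\eta=1$. For $C$ large, \eqref{eq:SFmean} and \eqref{eq:good} show that $\E\|H-H_N\|$ and $\E[\|\HT-H_N\|\mathbf 1_{\mathcal E}]$ are each at most $\varepsilon/3$. The weights are nonnegative with conditional mean one, and all $c_i$ vanish unless $\theta<1/4$. Thus, for every sample,
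\[
\E\big[\|\HT-H_N\|\mid X_1,\dots,X_N\big]\le2\sum_i(\|a_i\|^2+\|c_i\|^2)\le6\trace(H_N)+\delta.
\]
Also $\E[\trace(H_N)^2]\le\delta^2(1+\beta^2/N)\le2\delta^2$. By Cauchy--Schwarz, \eqref{eq:bad}, and \eqref{eq:m2},
\[
\E[\|\HT-H_N\|\mathbf 1_{\mathcal E^c}]\le10\delta\,\PP(\mathcal E^c)^{1/2}\le(10\delta)^{3/2}(2\delta)^{-C/(96\varepsilon^2)}\le\varepsilon/3
\]
for $C$ large. Adding the three terms finishes the proof of Proposition~\ref{prop:upper}.\hfill$\square$

\subsection{Proof of Proposition \ref{prop:lower}}\label{sec:lowerproof}

Fix $\mu,\Delta\in(0,1/2]$. Consider $k$ coins, where coin $j$ shows $1$ with probability $\mu(1+\Delta\xi_j)$ and $0$ otherwise, for an unknown $\xi\in\{-1,1\}^k$. A \emph{procedure} tosses the coins in an adaptive, possibly randomized, order. The following bounds are standard consequences of a change of measure, of the kind used for bandit problems \cite{MT}. We include the proof for completeness.

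\begin{property}\label{prop:coins}
Let $\xi$ be uniformly distributed, and let a procedure return $\widehat\xi\in\{-1,1\}^k$ after at most $m$ tosses.
\begin{enumerate}
\item[(i)] If $\PP\{\widehat\xi\ne\xi\}\le\eta'\le1/10$, then $m\ge k\log(k/\eta')/(64\mu\Delta^2)$.
\item[(ii)] If $k\ge16$ and $\widehat\xi$ has at most $k/4$ wrong signs with probability at least $9/10$, then $m\ge k/(512\mu\Delta^2)$.
\end{enumerate}
\end{property}

\begin{proof}
The Kullback--Leibler divergence between Bernoulli laws with parameters $z,z'\in[\mu(1-\Delta),\mu(1+\Delta)]$ is at most $(z-z')^2/(z'(1-z'))\le32\mu\Delta^2$. For any laws $\PP,\QQ$ and any event $E$, the data processing inequality gives $\mathrm{KL}(\PP\|\QQ)\ge\PP(E)\log(1/\QQ(E))-\log2$.

For (i), draw an independent uniform index $J$, hidden from the procedure. Let $\PP$ be the joint law of $\xi$, $J$, and the run of the procedure. Let $\QQ$ be this law when coin $J$ uses the sign $-\xi_J$ instead. Under $\PP$, coin $J$ is tossed at most $m/k$ times on average, so the chain rule gives $\mathrm{KL}(\PP\|\QQ)\le32\mu\Delta^2m/k$. Under $\QQ$, the sign vector actually used is uniform, so the procedure misses it with probability at most $\eta'$. The event $\widehat\xi=\xi$ requires it to miss in coordinate $J$ and nowhere else. Since $J$ is independent of the vector actually used and of the run, $\QQ\{\widehat\xi=\xi\}\le\eta'/k$. Hence
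\[
32\mu\Delta^2m/k\ge0.9\log(k/\eta')-\log2\ge\tfrac12\log(k/\eta').
\]

For (ii), let all coins have parameter $\mu$ under $\QQ$. Then $\widehat\xi$ is independent of $\xi$. By Hoeffding's inequality, it has at most $k/4$ wrong signs with probability at most $e^{-k/8}$. Hence $32\mu\Delta^2m\ge0.9k/8-\log2\ge k/16$.
\end{proof}

The next property converts an algorithm for the AS matrix into a procedure for the coins.

\begin{property}\label{prop:embed}
Let $a^{j,o},b^{j,o}\in\R^D$ be given for $j\le k$ and $o\in\{0,1\}$. Set
\[
H_\xi=\frac1k\sum_{j=1}^k\E\big[a^{j,O_j}(a^{j,O_j})^T\big],
\]
where $O_j$ is a toss of coin $j$. Assume that, for all $\xi,j,o$,
\begin{equation}\label{eq:admissible}
\begin{gathered}
0<\|H_\xi\|\le3,\qquad\trace(H_\xi)\le\tfrac34\delta\|H_\xi\|,\\
\|a^{j,o}\|^2\le\tfrac12\beta^2\trace(H_\xi),\qquad\|a^{j,o}-b^{j,o}\|^2\le\tfrac12\theta^2\trace(H_\xi).
\end{gathered}
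\end{equation}
Given an algorithm as in Proposition~\ref{prop:lower}, there is a procedure that, for every $\xi$, returns a matrix $\widetilde H$ with $\|\widetilde H-H_\xi\|\le6\varepsilon$ with probability at least $1-2\eta$. It makes at most $2(m_1+m_2)$ tosses, and at most $m_1$ if $b^{j,0}=b^{j,1}$ for all $j$.
\end{property}

\begin{proof}
Choose a smooth function $\chi$ with compact support in $(0,1)$ such that $\int\chi^2=1$ and $\chi^2\le5/4$. Choose $h>0$ with $Dh^2\|\chi'\|_\infty^2\le1/4$. For a large multiple $M$ of $k$, let $\rho$ be uniform on $[0,M]\times[-h,h]^D$. Divide this box into the slabs $t\le x_0\le t+1$, $0\le t<M$, and assign $M/k$ slabs to each coin in a fixed way. For each slab $t$, toss its coin $j$ independently and set $(a_t,b_t)=(a^{j,o},b^{j,o})$, where $o$ is the outcome. Define the smooth functions
\[
f(x_0,x)=\sum_{t=0}^{M-1}\chi(x_0-t)\,a_t^Tx,\qquad g(x_0,x)=\sum_{t=0}^{M-1}\chi(x_0-t)\,b_t^Tx.
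\]
On slab $t$ we have $\nabla f=(\chi'(x_0-t)a_t^Tx,\ \chi(x_0-t)a_t)$. Hence $\|\nabla f\|^2\le\frac32\|a_t\|^2$ there, and likewise $\|\nabla f-\nabla g\|^2\le\frac32\|a_t-b_t\|^2$. Since $x$ is centered with covariance $h^2I/3$, the AS matrix is
\[
H=\diag(h_0,\overline H),\qquad\overline H=\frac1M\sum_ta_ta_t^T,\qquad0\le h_0\le\frac{\trace(\overline H)}{12D}.
\]
In particular, $\|H\|=\|\overline H\|$ and $\trace(\overline H)\le\trace(H)\le\frac{13}{12}\trace(\overline H)$.

By the law of large numbers, $\overline H\to H_\xi$ in probability as $M\to\infty$, for each of the finitely many $\xi$. The conditions \eqref{eq:admissible} leave room for this approximation, since $\frac{13}{12}\cdot\frac34<1$ and $\frac32\cdot\frac12<1$. We can therefore fix $M$ so that, for every $\xi$, with probability at least $1-\eta$,
\[
(\rho,f,g)\in\mathcal F(\delta,\theta,\beta)\qquad\text{and}\qquad\|\overline H-H_\xi\|\le\tfrac\varepsilon2\|H_\xi\|.
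\]
Run the algorithm on $(\rho,f,g)$, stopping it if it tries to exceed its budget. Let $\widetilde H$ be the lower right $D\times D$ block of its output. With probability at least $1-2\eta$,
\[
\|\widetilde H-H_\xi\|\le\varepsilon\|\overline H\|+\tfrac\varepsilon2\|H_\xi\|\le2\varepsilon\|H_\xi\|\le6\varepsilon.
\]
Each evaluation depends on at most one slab, so the toss for a slab can be postponed until it is needed. This takes at most one toss per evaluation. If $b^{j,0}=b^{j,1}$ for all $j$, evaluations of $g$ need no toss.
\end{proof}

We apply these properties to two families. In both, $k$ is the power of two in $(\delta/4,\delta/2]$, and $e_1,e_2,\dots$ are the coordinate vectors.

\emph{Proof of \eqref{eq:lowtotal}.} Take $D=k$, $\mu=4/\beta^2$, $\Delta=7\varepsilon$, and $a^{j,o}=b^{j,o}=o\sqrt{k/\mu}\,e_j$. Then $H_\xi=\diag(1+\Delta\xi_j)$ has trace at least $k/2$, and \eqref{eq:admissible} holds. A matrix within $6\varepsilon<\Delta$ of $H_\xi$ determines $\xi$ from its diagonal. Properties~\ref{prop:embed} and~\ref{prop:coins}(i) give
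\[
2(m_1+m_2)\ge\frac{k\log(k/(2\eta))}{64\mu\Delta^2}\gtrsim\varepsilon^{-2}\beta^2\delta\log(2\delta/\eta),
\]
where we used $k>\delta/4$ and $k/(2\eta)\ge10$.

\emph{Proof of \eqref{eq:lowHF}.} As before, let $\kappa=\theta^2\delta$ and $\nu=\min\{1,\kappa\}$. Set $\tau=\theta^2k\in(\kappa/4,\kappa/2]$, and let $K$ be the smallest power of two with $K\ge\max\{1,\tau\}$. Since $\theta\le1$, $K$ divides $k$. Split the coins into $K$ blocks of equal size, and let $l(j)$ be the block of coin $j$. Take $D=k+K$, $\mu=1/2$, and
\[
b^{j,o}=\sqrt k\,e_j,\qquad a^{j,o}=\sqrt k\,e_j+(2o-1)\sqrt{\tau/2}\,e_{k+l(j)},\qquad\Delta^2=\frac{288\,\varepsilon^2K}{\tau}.
\]
We have $K/\tau\le8/\nu$ and $\varepsilon\le\sqrt\nu/100$, so $\Delta\le48\varepsilon/\sqrt\nu\le1/2$. The diagonal blocks of $H_\xi$ are $I_k$ and $\frac{\tau}{2K}I_K$. Thus $1\le\|H_\xi\|\le3/2$ and $\trace(H_\xi)=k+\tau/2\le3\delta/4$, and \eqref{eq:admissible} holds. Moreover,
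\[
(H_\xi)_{j,k+l(j)}=\Delta\xi_j\sqrt{\tau/(2k)}.
\]

Property~\ref{prop:embed} provides $\widetilde H$ after at most $m_1$ tosses. Let $\widehat\xi_j$ be the sign of $\widetilde H_{j,k+l(j)}$, with zero counted as positive. Each wrong sign in block $l$ contributes at least $\Delta^2\tau/(2k)$ to the squared norm of column $k+l$ of $\widetilde H-H_\xi$. Hence, with probability at least $1-2\eta$, the number of wrong signs in every block is at most
\[
36\varepsilon^2\cdot\frac{2k}{\Delta^2\tau}=\frac{k}{4K},
\]
which is a quarter of the block.

First let $\xi$ be constant on blocks, with independent uniform signs for the blocks. The coins in a block are then identical, and majority votes recover all $K$ signs. Property~\ref{prop:coins}(i), with $K$ coins, gives
\begin{equation}\label{eq:lowlog}
m_1\ge\frac{K\log(K/(2\eta))}{32\Delta^2}\gtrsim\varepsilon^{-2}\kappa\log\frac{2+\kappa}{\eta},
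\end{equation}
because $\tau>\kappa/4$, $2+\kappa\le6K$, and $K/(2\eta)\ge10$. Next let $\xi$ be uniform on $\{-1,1\}^k$. If $k\ge16$, Property~\ref{prop:coins}(ii) gives
\begin{equation}\label{eq:lowdim}
m_1\ge\frac{k}{256\Delta^2}\gtrsim\varepsilon^{-2}\nu\delta.
\end{equation}
If $k<16$, then $\nu\delta\le64\kappa$, and $m_1\gtrsim\varepsilon^{-2}\nu\delta$ follows from \eqref{eq:lowlog}. Adding the bounds \eqref{eq:lowlog} and \eqref{eq:lowdim} gives \eqref{eq:lowHF} and finishes the proof of Proposition~\ref{prop:lower}.\hfill$\square$

\end{document}
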